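# The Exact Region of Relaxation Factors for the Large-Penalty Symmetric ADMM on Non-Separable Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the symmetric alternating direction method of multipliers, with two independent relaxation factors $r,s$ and no proximal terms, for minimizing $f(x)+g(y)+H(x,y)$ subject to $Ax+y=b$. Here $f$ is proper and lower semicontinuous, $g$ and $H$ have Lipschitz gradients, and the objective on the feasible set is level-bounded and has the Kurdyka-Łojasiewicz property. For every sufficiently large penalty, we prove that $(Ax^k,y^k,\lambda^k)$ has finite length and that all cluster points of the iterates are stationary, under two conditions. The first is that $0<r+s<2$ and $r+s-2rs<2$. The second is that $\nabla_yH(x,b-Ax)$ is constant along the kernel of $A$. Neither condition can be weakened on this problem class. Outside the region, one fixed scalar problem has a failing run for every penalty. Inside it, whenever the second condition is violated, some $f$ gives a failing run for every large penalty. If $A$ has full column rank, the second condition is automatic, $x^k$ also converges, and we determine the worst-case penalty threshold up to an absolute constant factor throughout the region.

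## Keywords

Symmetric ADMM, Relaxation Factors, Non-Separable Nonconvex Optimization, Exact Convergence Region, Kurdyka-Łojasiewicz Property

## 1. Introduction

Models in imaging, learning and statistics often have two blocks of variables that interact through a smooth term. We consider

$$\min_{x,y}\ f(x)+g(y)+H(x,y)\quad\text{s.t. } Ax+y=b. \tag{1}$$

Throughout, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The functions $g$ and $H$ are differentiable, with $L_g$- and $L_h$-Lipschitz gradients. No convexity is assumed. Dropping $H$ gives the separable problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax+y=b. \tag{2}$$

The symmetric alternating direction method of multipliers (ADMM) updates the multiplier after each of its two subproblems. For convex instances of (2), He *et al.* [1] found a convergence domain for the two step sizes. For nonconvex instances, Wu *et al.* [2] treated one relaxation factor, and Jia *et al.* [3] obtained rates for bounded sequences over a relaxed parameter range. Themelis and Patrinos [4] proved tight penalty bounds when only the update following the nonsmooth block is relaxed. For a single multiplier update, step sizes in $(0,2)$ are covered by [5] [6].

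For problem (1), Guo *et al.* [7] [8] analysed the classical and generalized ADMM. Wang *et al.* [9] treated the classical ADMM under a Lipschitz assumption on the sub-minimization paths. Symmetric methods with linearization or Bregman terms appear in [10]-[12]. Among these, the work of Liu *et al.* [12] is closest to ours, since it gives a sufficient region for two different factors. For smooth separable problems, Jin *et al.* [13] allow factors of either sign by using proximal terms and line searches.

Lu and Wang [14] considered (1) without such modifications. In terms of the augmented Lagrangian

$$\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)+H(x,y)-\langle\lambda,Ax+y-b\rangle+\frac\rho2\|Ax+y-b\|^2, \tag{3}$$

and with hats on their parameters, their scheme is

$$\begin{cases}x^{k+1}\in\arg\min_x\mathcal L_{\hat s\hat\beta}(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-\hat\alpha\hat\beta(Ax^{k+1}+y^k-b),\\ y^{k+1}\in\arg\min_y\mathcal L_{\hat s\hat\beta}(x^{k+1},y,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-\hat s\hat\beta(Ax^{k+1}+y^{k+1}-b).\end{cases} \tag{4}$$

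Their main result [14, Theorem 9] states that, for arbitrary $A$, bounded sequences have finite length if the augmented Lagrangian has the Kurdyka-Łojasiewicz (KL) property and

$$\hat\alpha<\hat s<0,\qquad \hat\beta>-(L_g+L_h)/\hat s .$$

These inequalities give $\hat s\hat\beta<-(L_g+L_h)$, so the $y$-subproblem is strongly concave and has no minimizer. Moreover, (4) depends only on the penalty $\hat s\hat\beta$ and the ratio $\hat\alpha/\hat s$, so it has just one effective relaxation factor. We therefore study a scheme with a penalty $\rho>0$ and two independent factors $r,s\in\mathbb R$:

$$\begin{cases}x^{k+1}\in\arg\min_x\mathcal L_\rho(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-r\rho(Ax^{k+1}+y^k-b),\\ y^{k+1}\in\arg\min_y\mathcal L_\rho(x^{k+1},y,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-s\rho(Ax^{k+1}+y^{k+1}-b).\end{cases} \tag{5}$$

Scheme (4) is the case $(r,s,\rho)=(\hat\alpha/\hat s,1,\hat s\hat\beta)$, and the classical ADMM is the case $(r,s)=(0,1)$. The behaviour of (5) for large $\rho$ is governed by the region

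$$\mathcal D=\{(r,s):\ 0<r+s<2,\ \ r+s-2rs<2\} \tag{6}$$

and the coupling condition

$$\nabla_yH(x+p,\,b-Ax)=\nabla_yH(x,\,b-Ax)\qquad\text{for all }x\in\mathbb R^n,\ p\in\ker A. \tag{C}$$

Condition (C) holds for every $H$ if $A$ has full column rank, and for every $A$ if $H=0$. For problems whose objective on the feasible set is level-bounded and KL, we prove the following.

- **Convergence.** Suppose that $(r,s)\in\mathcal D$, (C) holds, and $\rho$ exceeds an explicit bound independent of $f$. Then the iterates exist and are bounded, $(Ax^k,y^k,\lambda^k)$ has finite length, and every cluster point is stationary (Theorem 10 and Lemma 11).
- **The region is exact.** For every $(r,s)\notin\mathcal D$, boundary points included, the method can fail for every $\rho>0$ (Theorem 14).
- **The coupling condition is exact.** For every $(g,H,A,b)$ violating (C), there is an $f$ for which the method can fail at each $(r,s)\in\mathcal D$ and all large $\rho$ (Theorem 15).
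- **The penalty bound has the optimal order.** For $A$ of full column rank, the worst-case threshold lies between $K\Theta/3$ and $50K\Theta$ (Theorem 16). Here $K$ is the sum of the Lipschitz constants of $\nabla_y(g+H)$ with respect to $y$ and $Ax$, and

$$\Theta=\sqrt{\frac1{\kappa^2}+\frac1{(r+s)\kappa}},\qquad \kappa=\min\{2-r-s,\ 2-r-s+2rs\}. \tag{7}$$

To our knowledge, the exact two-factor region, the characterization by (C), and the order (7) are new. The sections $s=1$ and $r=0$ of $\mathcal D$ are the known intervals $|r|<1$ and $0<s<2$. In particular, the correct range for (4) is $|\hat\alpha/\hat s|<1$ with $\hat s\hat\beta$ large and positive. Our absolute constants are not optimal, and for (2) with $s=1$ the bounds of [4] are sharper.

Our merit function is the objective at a feasible point plus a weighted squared residual. Residual-weighted merit functions were used in [15] [16], and [16] also imposes the KL property on the original objective. The finite-length and rate arguments follow [17] [18], with the quadratic term handled in the spirit of [19]. The rotating runs in Theorem 16 are related to the heavy-ball cycles of [20].

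The analysis starts from the optimality conditions of (5):

$$\begin{cases}0\in\partial f(x^{k+1})+\nabla_xH(x^{k+1},y^k)-A^{\mathrm T}\lambda^k+\rho A^{\mathrm T}(Ax^{k+1}+y^k-b),\\ 0=\nabla g(y^{k+1})+\nabla_yH(x^{k+1},y^{k+1})-\lambda^{k+\frac12}+\rho(Ax^{k+1}+y^{k+1}-b).\end{cases} \tag{8}$$

## 2. Preliminaries

This section fixes notation, recalls the standard tools, and rewrites the iteration.

**Notations:**

- $\partial$ is the limiting subdifferential [21], and $\iota_S$ is the indicator function of a set $S$.
- $h(x,y)=g(y)+H(x,y)$ and $G=\nabla_yh$.
- $\tau=r+s$, $t=2-\tau$, $a=1-\tau$ and $\chi=\tau-2rs$. Thus $\tau t=1-a^2\le1$ and $2\chi=\tau t+(r-s)^2$. On $\mathcal D$ we have $0<\chi<2$, $\kappa=\min\{t,2-\chi\}$ and $\Theta\ge1$.
- For a sequence $w^k=(x^k,y^k,\lambda^k)$, we put $v^k=(Ax^k,y^k,\lambda^k)$, $G^k=G(x^k,y^k)$ and
$$u^k=b-Ax^k,\qquad e^k=y^k-u^k,\qquad d^k=u^{k+1}-u^k,\qquad R_k=\|d^k\|+\|e^k\|.$$

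The objective on the feasible set is

$$\Phi(x)=f(x)+h(x,b-Ax). \tag{9}$$

We use two facts from [21]. First, $\partial(F+\phi)=\partial F+\nabla\phi$ when $\phi$ is $C^1$. Second, if $x_j\to x$, $F(x_j)\to F(x)$ and $\partial F(x_j)\ni\xi_j\to\xi$, then $\xi\in\partial F(x)$.

**Lemma 1.** [22] If $\nabla\phi$ is $L$-Lipschitz, then $|\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle|\le\frac L2\|y'-y\|^2$ for all $y,y'$.

**Definition 1.** ([18], KL property) A proper lower semicontinuous function $F$ has the KL property at $\bar x\in\operatorname{dom}\partial F$ if there are $\eta>0$ and $\varphi:[0,\eta)\to\mathbb R_+$ such that

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$

for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\eta$. Here $\varphi$ is required to be continuous and concave, to vanish at $0$, and to be $C^1$ with $\varphi'>0$ on $(0,\eta)$. If $\varphi(E)=cE^{1-\theta}$ can be used, with $\theta\in[0,1)$, then $F$ has KL exponent $\theta$ at $\bar x$. A KL function has the property at every point of $\operatorname{dom}\partial F$. Proper lower semicontinuous semialgebraic functions are KL functions.

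**Lemma 2.** ([18], Uniformized KL property) Let $F$ be constant on a compact set $\Omega$ and have the KL property at each of its points. Then there are $\varepsilon,\eta>0$ and one function $\varphi$ for which the inequality of Definition 1 holds whenever $\bar x\in\Omega$, $\operatorname{dist}(x,\Omega)<\varepsilon$ and $F(\bar x)<F(x)<F(\bar x)+\eta$.

**Definition 2.** A triple $(x,y,\lambda)$ is *stationary* if $Ax+y=b$, $\lambda=G(x,y)$ and $A^{\mathrm T}\lambda-\nabla_xH(x,y)\in\partial f(x)$.

**Remark 2.1.** Put $w(x)=(x,b-Ax,G(x,b-Ax))$. Then

$$\mathcal L_\rho(w(x))=\Phi(x),\qquad \partial\mathcal L_\rho(w(x))=\partial\Phi(x)\times\{0\}\times\{0\}.$$

Hence the stationary points are the triples $w(x)$ with $0\in\partial\Phi(x)$. Since $w(\cdot)$ is continuous, the KL property of the augmented Lagrangian, assumed in [14], implies that of $\Phi$.

**Definition 3.** The function $f$ is *admissible* if $\Phi$ is a KL function with bounded sublevel sets. A *run* is a sequence generated by (5), from any starting point and with any choice of minimizers. It *succeeds* if $\{v^k\}$ converges and $e^k\to0$. Otherwise it *fails*.

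**Lemma 3.** If (C) holds, there are $L,M,N\ge0$ such that, for all $x,x',y,y'$,

$$\begin{aligned}\|G(x,y')-G(x,y)\|&\le L\|y'-y\|,\\ \|G(x',y)-G(x,y)\|&\le M\|A(x'-x)\|+N\|Ax+y-b\|.\end{aligned} \tag{10}$$

One may take $L=L_g+L_h$, $M=L_h\|A^\dagger\|$ and $N=2L_h$, where $A^\dagger$ is the pseudoinverse. One may take $N=0$ if $G$ depends on $x$ only through $Ax$, and in particular if $A$ has full column rank.

*Proof.* The first inequality is immediate and does not need (C). For the second, write $x'-x=p+A^\dagger A(x'-x)$ with $p\in\ker A$. Then $\|G(x',y)-G(x+p,y)\|\le M\|A(x'-x)\|$. The map $y\mapsto G(x+p,y)-G(x,y)$ is $2L_h$-Lipschitz, and by (C) it vanishes at $y=b-Ax$. It vanishes identically if $G$ depends on $x$ only through $Ax$. □

From now on, $L$ is any constant satisfying the first inequality in (10). Under (C), $M$ and $N$ are any constants satisfying the second, and $K=L+M$.

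**Lemma 4.** Let $\rho>L$. Every run satisfies, for $k\ge1$,

$$\lambda^k=G^k+(1-s)\rho e^k, \tag{11}$$

$$x^{k+1}\in\arg\min_x\Big\{f(x)+h(x,y^k)+\langle G^k-s\rho e^k,A(x^k-x)\rangle+\frac\rho2\|A(x^k-x)\|^2\Big\}, \tag{12}$$

$$e^{k+1}=ae^k+rd^k-\delta^k,\qquad \delta^k:=(G^{k+1}-G^k)/\rho. \tag{13}$$

Conversely, a sequence satisfying (11)-(13) for all $k\ge0$ is a run.

*Proof.* The second line of (8) says that $\lambda^{k+\frac12}=G^{k+1}+\rho e^{k+1}$. The last line of (5) then gives (11). Substituting (11) and $Ax+y^k-b=e^k-A(x^k-x)$ into (3) gives the function in (12), up to a constant. Finally,

$$G^{k+1}+\rho e^{k+1}=\lambda^k-r\rho(e^k-d^k)=G^k+\rho(ae^k+rd^k),$$

which is (13). The $y$-subproblem is strongly convex, so its optimality condition is also sufficient and these steps can be reversed. □

**Lemma 5.** Let $(r,s)\in\mathcal D$ and $P=(2|s|+\kappa)/(2|r|+\kappa)$. For $d,e\in\mathbb R^m$, put $z_1=ae+rd$, $z_2=rd-\tau e$ and

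$$D(d,e)=\|d\|^2-2s\langle d,e\rangle+P\big(\|e\|^2-\|z_1\|^2\big).$$

Then $|r|\le2$, the quadratic form $D$ is positive definite, and

$$\begin{gathered}\|d\|(\|d\|+\|e\|)\le9\Theta D,\qquad P\|z_1\|(\|d\|+\|z_2\|)\le10\Theta D,\\ P(\|d\|+\|z_2\|)^2\le100\Theta^2D.\end{gathered} \tag{14}$$

*Proof.* Put $\nu=\kappa/2$ and $j=\big||r|-|s|\big|\le\tau$. The matrix of $D$ is

$$S=\begin{pmatrix}1-Pr^2&-(s+Par)\\-(s+Par)&P\tau t\end{pmatrix}.$$

Its determinant is $P\Delta$, where

$$\Delta=\tau t-2ars-Pr^2-\frac{s^2}P=\big(\tau t-2ars-2|rs|\big)-\frac{\nu^2j^2}{(|r|+\nu)(|s|+\nu)}. \tag{15}$$

Let $Q=\max\{P,1/P\}$, $W=\max\{tQ,\chi\}$ and $B=1-|rs|+\nu j$. We first show that

$$\Delta>0,\qquad \tau t\le4\Theta\Delta,\qquad \tau WB\le25\Theta^2\Delta^2. \tag{16}$$

*Case 1: $rs\le0$.* Here $j=\tau$ and $\kappa=t-2|rs|$. The bracket in (15) equals $\tau\kappa$, and the fraction is at most $\nu\tau$. Hence $\Delta\ge\tau\kappa/2$ and $\tau t\le4\Delta/\kappa\le4\Theta\Delta$.

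Let $\gamma=\min\{|r|,|s|\}$. From $2\gamma(\gamma+\tau)<2-\tau$ we get $\max\{|r|,|s|\}=\gamma+\tau\le2$. Thus $t=\kappa+2\gamma(\gamma+\tau)\le4(\nu+\gamma)$, and

$$tQ=t+\frac{\tau t}{\nu+\gamma}\le t+4\tau\le8.$$

So $W\le8$. Since $\kappa+\tau\le2$, we also have $B=\frac12(\kappa+\tau+\kappa\tau)\le\frac34(\kappa+\tau)$. Therefore $\tau WB/\Delta^2\le24(\kappa+\tau)/(\tau\kappa^2)=24\Theta^2$.

*Case 2: $rs>0$.* Here $r,s\in(0,2)$, $\kappa=t$, $\Theta^2=2/(\tau t^2)$ and $2\chi=\tau t+j^2$. The numbers $r+\nu$ and $s+\nu$ are $1\pm j/2$. The bracket in (15) equals $t\chi$, and the fraction is

$$\frac{t^2j^2}{4-j^2}\le\frac{tj^2}{2+\tau}=\frac t4\Big(j^2+\frac{tj^2}{2+\tau}\Big)\le\frac{t\chi}2 .$$

Hence $\Delta\ge t\chi/2$ and $\tau t\le2\chi\le4\Delta/t\le4\Theta\Delta$. Next, $\tau tj\le\sqrt{\tau t}\,j\le\chi$, and $Q=1+j+j^2/(2-j)$ with $2-j\ge t$. It follows that

$$\tau tQ\le\tau t+\chi+2j^2\le5\chi,\qquad \tau B=\tfrac12(\tau t+\tau\chi+\tau tj)\le\tfrac52\chi .$$

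Thus $\tau W\le5\chi$ and $\tau WB/\Delta^2\le50/(\tau t^2)=25\Theta^2$. This proves (16), and so $S$ is positive definite.

For $c\in\mathbb R^2$, the Cauchy-Schwarz inequality gives $\|c_1d+c_2e\|^2\le(c^{\mathrm T}S^{-1}c)D$. For $c=(1,0)$, $(0,1)$, $(r,a)$ and $(r,-\tau)$, the values of $P\Delta\,c^{\mathrm T}S^{-1}c$ are, respectively,

$$P\tau t,\qquad 1-Pr^2,\qquad 1-s^2/P-\Delta,\qquad \tau\chi .$$

Now $Pr^2-|rs|=|r|\nu(|r|-|s|)/(|r|+\nu)\ge-\nu j$, so $1-Pr^2\le B$. By symmetry $1-s^2/P\le B$. The third value above is nonnegative, so $\Delta\le B$. We obtain

$$\|d\|^2\le\frac{\tau t}\Delta D,\qquad P\|e\|^2\le\frac B\Delta D,\qquad P\|z_1\|^2\le\frac B\Delta D,\qquad P\|z_2\|^2\le\frac{\tau\chi}\Delta D .$$

By (16), $\|d\|^2\le4\Theta D$, and each of $\|d\|\|e\|$, $P\|z_1\|\|d\|$ and $P\|z_1\|\|z_2\|$ is at most $5\Theta D$. Each of $P\|d\|^2$ and $P\|z_2\|^2$ is at most $\tau WD/\Delta\le25\Theta^2D$. These bounds give (14). □

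## 3. Convergence Analysis

For $(r,s)\in\mathcal D$, fix $c_0\in(0,1]$ such that $D(d,e)\ge c_0(\|d\|+\|e\|)^2$. For example, $c_0=\lambda_{\min}(S)/2$ works.

**Assumption A.** In addition to the hypotheses stated after (1), assume that

- condition (C) holds;
- $(r,s)\in\mathcal D$;
- $\rho>\bar\rho$, where

$$\bar\rho=\begin{cases}50K\Theta,&N=0,\\ 3(1+13P)(K+N)/c_0,&N>0.\end{cases} \tag{17}$$

In both cases $\rho>3(K+N)$. We use the merit function

$$\Psi_k=\Phi(x^k)+\frac{P\rho}2\|e^k\|^2,\qquad k\ge1.$$

**Lemma 6.** Under Assumption A, every run satisfies

$$\Psi_{k+1}\le\Psi_k-c_1R_k^2\quad(k\ge1),\qquad c_1=c_0\rho/12. \tag{18}$$

*Proof.* We omit the index $k$ and write $+$ for $k+1$. Put

$$\sigma=\max_{y'\in[u,y]}\|G(x^+,y')-G(x,y')\|,\qquad \omega=\sigma+L\|d\|.$$

Comparing $x^+$ with $x$ in (12) gives

$$f(x^+)+h(x^+,y)-f(x)-h(x,y)\le-\langle G^k,d\rangle+s\rho\langle e,d\rangle-\frac\rho2\|d\|^2 .$$

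The mean value theorem for $h(x^+,\cdot)-h(x,\cdot)$ gives

$$h(x^+,u)-h(x,u)-h(x^+,y)+h(x,y)\le\sigma\|e\|.$$

Since $\|G(x^+,u)-G^k\|\le\sigma+L\|e\|$, Lemma 1 gives

$$h(x^+,u^+)-h(x^+,u)\le\langle G^k,d\rangle+(\sigma+L\|e\|)\|d\|+\frac L2\|d\|^2 .$$

Adding the three inequalities, we find

$$\Phi(x^+)-\Phi(x)\le s\rho\langle e,d\rangle-\frac\rho2\|d\|^2+\omega R .$$

By (13), $e^+=z_1-\delta$. Hence

$$\Psi_{k+1}-\Psi_k\le-\frac\rho2D(d,e)+\mathcal E,\qquad \mathcal E=\omega R+P\rho\|\delta\|\Big(\|z_1\|+\frac12\|\delta\|\Big). \tag{19}$$

Also, $\rho\|\delta\|\le\sigma+L\|y^+-y\|$ and $y^+-y=d+z_2-\delta$, so

$$(\rho-L)\|\delta\|\le\omega+L\|z_2\|. \tag{20}$$

Inequalities (19) and (20) do not use (C).

By (10), $\omega\le K\|d\|+N\|e\|$. Since $\|z_1\|,\|z_2\|\le2R$ and $\rho>3(K+N)$, it follows that

$$\omega\le(K+N)R,\qquad \rho\|\delta\|\le\tfrac92(K+N)R,\qquad \|\delta\|\le\tfrac32R. \tag{21}$$

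If $N>0$, these bounds give $\mathcal E\le(1+13P)(K+N)R^2\le\rho D/3$.

If $N=0$, then $\omega\le\rho\|d\|/(50\Theta)$. Moreover, (20) and $\Theta\ge1$ give $\|\delta\|\le(\|d\|+\|z_2\|)/(49\Theta)$. By (14),

$$\mathcal E\le\Big(\frac9{50}+\frac{10}{49}+\frac{50}{49^2}\Big)\rho D\le\frac5{12}\rho D .$$

In both cases, (19) yields $\Psi_{k+1}-\Psi_k\le-\rho D/12\le-c_1R^2$. □

**Lemma 7.** Under Assumption A, suppose that $\{x^k\}$ is bounded or that $\inf\Phi>-\infty$. Then $\sum_kR_k^2<\infty$, and $\Psi_k$ and $\Phi(x^k)$ converge to the same finite limit $\Psi_*$.

*Proof.* A proper lower semicontinuous function is bounded below on bounded sets. In either case, $\Psi_k\ge\Phi(x^k)$ is therefore bounded below. Summing (18) proves the claims, since $\|e^k\|\le R_k\to0$. □

**Lemma 8.** Under Assumption A, there is $C>0$ such that, for $k\ge1$,

$$\|e^{k+1}\|+\|v^{k+1}-v^k\|+\operatorname{dist}(0,\partial\Phi(x^{k+1}))\le CR_k. \tag{22}$$

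*Proof.* By (13) and (21), $\|e^{k+1}\|\le\frac72R_k$. The three components of $v^{k+1}-v^k$ are

$$-d^k,\qquad d^k+e^{k+1}-e^k,\qquad -r\rho(e^k-d^k)-s\rho e^{k+1},$$

and each is $O(R_k)$. By (8) and (11), $\partial\Phi(x^{k+1})$ contains

$$\nabla_xH(x^{k+1},u^{k+1})-\nabla_xH(x^{k+1},y^k)+A^{\mathrm T}\big(G^k-G(x^{k+1},u^{k+1})-s\rho e^k+\rho d^k\big).$$

We have $\|u^{k+1}-y^k\|\le R_k$, and (10) gives $\|G^k-G(x^{k+1},u^{k+1})\|\le(K+N)R_k$. So this vector is also $O(R_k)$. □

**Lemma 9.** Under Assumption A, let $\{x^k\}$ be bounded and let $\Omega$ be its set of cluster points. Then

(i) $\Omega$ is nonempty and compact, and $\operatorname{dist}(x^k,\Omega)\to0$;

(ii) $\Phi(x^*)=\Psi_*$ and $0\in\partial\Phi(x^*)$ for every $x^*\in\Omega$;

(iii) $\{w^k\}$ is bounded, and all its cluster points are stationary.

*Proof.* Part (i) holds for any bounded sequence.

For (ii), let $x^{k_j+1}\to x^*$. By Lemma 7, $A(x^{k_j}-x^*)\to0$, $y^{k_j}\to b-Ax^*$, and $\{G^k\}$ is bounded. Comparing $x^{k_j+1}$ with $x^*$ in (12) gives $\limsup_jf(x^{k_j+1})\le f(x^*)$. Lower semicontinuity then gives $\Phi(x^{k_j+1})\to\Phi(x^*)$, so $\Phi(x^*)=\Psi_*$. Passing to the limit in (22) gives $0\in\partial\Phi(x^*)$.

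For (iii), relation (11) and $e^k\to0$ imply $w^k-w(x^k)\to0$. Now apply (ii) and Remark 2.1. □

**Theorem 10.** Suppose that Assumption A holds and that $\Phi$ is a KL function. Then every run with bounded $\{x^k\}$ satisfies

$$\sum_{k\ge1}\Big(\|v^{k+1}-v^k\|+\|Ax^k+y^k-b\|\Big)<\infty,$$

and every cluster point of $\{w^k\}$ is stationary. If $A$ has full column rank, then $\sum_k\|w^{k+1}-w^k\|<\infty$ and $\{w^k\}$ converges to a stationary point.

*Proof.* By Lemmas 8 and 9, it suffices to prove $\sum_kR_k<\infty$. Put $E_k=\Psi_k-\Psi_*\ge0$. If some $E_k$ is zero, then (18) gives $R_j=0$ for all $j\ge k$. Assume therefore that all $E_k$ are positive.

Apply Lemma 2 to $\Phi$ and $\Omega$. For each large $k$, at least one of the following cases occurs.

- $\Phi(x^k)-\Psi_*\ge E_k/2$. Since $\varphi'$ is nonincreasing, the KL inequality and (22) give $C\varphi'(E_k/2)R_{k-1}\ge1$.
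- $P\rho\|e^k\|^2\ge E_k$. Then (22) gives $C\sqrt{P\rho/E_k}\,R_{k-1}\ge1$.

Hence the concave function $\psi(E)=2C\big(\varphi(E/2)+\sqrt{P\rho E}\big)$ satisfies

$$\psi'(E_k)R_{k-1}\ge1 \tag{23}$$

for all large $k$. Concavity and (18) now give $c_1R_k^2\le R_{k-1}\big(\psi(E_k)-\psi(E_{k+1})\big)$. By the arithmetic-geometric mean inequality,

$$2R_k\le R_{k-1}+c_1^{-1}\big(\psi(E_k)-\psi(E_{k+1})\big).$$

Summation yields, for all large $k$,

$$T_k:=\sum_{j\ge k}R_j\le R_{k-1}+c_1^{-1}\psi(E_k)<\infty. \tag{24}$$

If $A$ has full column rank, then also $\|x^{k+1}-x^k\|\le\|A^\dagger\|R_k$. □

**Remark 3.1.** Without full column rank, $x^k$ itself need not converge. For $A=0$, $h=0$ and $f=\iota_{\{-1,1\}}$, every sequence of signs solves the $x$-subproblems.

**Lemma 11.** Suppose that Assumption A holds and that $\Phi$ has bounded sublevel sets. Then all subproblems in (5) have solutions, and every run is bounded. In particular, every run succeeds if $f$ is admissible.

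*Proof.* The $y$-subproblem is strongly convex. For the $x$-subproblem, fix $(y,\lambda)$ and write $e=Ax+y-b$. Lemma 1 gives

$$\mathcal L_\rho(x,y,\lambda)\ge\Phi(x)+\langle G(x,y)-\lambda,e\rangle+\frac{\rho-L}2\|e\|^2. \tag{25}$$

By (10), $\|G(x,y)-G(0,y)\|\le M\|e\|+(M+N)\|y-b\|$. Since $\rho>L+2M$, the right side of (25) is at least $\Phi(x)$ minus a constant. Thus $\mathcal L_\rho(\cdot,y,\lambda)$ is proper, lower semicontinuous and level-bounded, and it attains its minimum.

Finally, $\Phi(x^k)\le\Psi_1$ by (18), so $\{x^k\}$ is bounded. Lemma 9 and Theorem 10 give the remaining claims. □

**Theorem 12.** (Convergence rate) In the setting of Theorem 10, suppose that $\Phi$ has KL exponent $\theta$ at every point of $\Omega$. Let $v^*=\lim_kv^k$.

(i) If $\theta\le\frac12$, then $\|v^k-v^*\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.

(ii) If $\theta>\frac12$, then $\|v^k-v^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.

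If $A$ has full column rank, the same rates hold for $w^k$.

*Proof.* By (22), $\|v^k-v^*\|\le CT_k$, so it suffices to estimate $T_k$. We may assume that all $T_k$, and hence all $E_k$, are positive. A finite covering of $\Omega$ lets us take $\varphi(E)=cE^{1-\theta}$ in Lemma 2.

Put $\vartheta=\max\{\theta,\frac12\}$ and $q=\vartheta/(1-\vartheta)\ge1$. Then (23) gives $E_k^\vartheta=O(R_{k-1})$, and $\psi(E_k)=O(E_k^{1-\vartheta})$. By (24), there is $C'>0$ such that, for large $k$,

$$T_k^q\le C'(T_{k-1}-T_k).$$

For $q=1$ this proves (i).

For $q>1$, consider the increment $T_k^{1-q}-T_{k-1}^{1-q}$. If $T_{k-1}\le2T_k$, it is at least $(q-1)(T_{k-1}-T_k)T_{k-1}^{-q}\ge(q-1)2^{-q}/C'$. Otherwise it is at least $(2^{q-1}-1)T_1^{1-q}$. Hence $T_k^{1-q}$ grows at least linearly, which proves (ii). □

The same estimates show that an arbitrarily small proximal term removes the need for (C).

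**Corollary 13.** Let $(r,s)\in\mathcal D$ and $\mu>0$, and add $\frac\mu2\|x-x^k\|^2$ to the $x$-subproblem of (5). Do not assume (C). For all sufficiently large $\rho$ and every admissible $f$, the iterates exist, and $\{w^k\}$ has finite length and converges to a stationary point.

*Proof.* Put $\xi_k=\|x^{k+1}-x^k\|$. Relations (11), (13) and (20) are unchanged, and the right side of (19) gains the term $-\frac\mu2\xi_k^2$. We now have $\omega\le L_h\xi_k+LR_k$. For $\rho\ge\max\{1,2L\}$, (20) therefore gives

$$\rho\|\delta^k\|\le2(L_h\xi_k+3LR_k),\qquad \mathcal E\le C_1\big(R_k^2+R_k\xi_k+\xi_k^2/\rho\big),$$

where $C_1$ is independent of $\rho$ and $f$. By Young's inequality, for large $\rho$,

$$\Psi_{k+1}-\Psi_k\le-\frac{c_0\rho}4R_k^2-\frac\mu4\xi_k^2 .$$

The subgradient in Lemma 8 gains the term $-\mu(x^{k+1}-x^k)$, and $\|G^k-G(x^{k+1},u^{k+1})\|\le L_h\xi_k+LR_k$. Thus (18) and (22) hold with $R_k+\xi_k$ in place of $R_k$, with new constants.

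The $x$-subproblem is solvable when $\mu(\rho-L)>L_h^2$, by (25) and the bound $\|G(x,y)-G(x^k,y)\|\le L_h\|x-x^k\|$. Descent makes $\{x^k\}$ bounded. The proofs of Lemmas 7 and 9 now apply, because the proximal terms in the comparison with $x^*$ tend to zero. The proof of Theorem 10 then gives $\sum_k(R_k+\xi_k)<\infty$. □

## 4. Sharpness Analysis

We examine the three parts of Assumption A in turn. All runs below are constructed through the converse part of Lemma 4.

**Theorem 14.** (Relaxation factors) Let $n=m=1$, $A=-1$, $b=0$, $g=H=0$ and $f=\iota_{\{-1,1\}}$, so that (C) holds and $f$ is admissible. For every $(r,s)\notin\mathcal D$ and every $\rho>0$, some run fails. This run can be chosen bounded if $0\le r+s\le2$ or $s=1$.

*Proof.* Relations (12) and (13) say that $x^{k+1}$ is a point of $\{-1,1\}$ nearest to $x^k+se^k$, and that

$$e^{k+1}=ae^k+r(x^{k+1}-x^k).$$

If $|a|=1$, take $x^0=1$ and $e^0\ne0$ with $|se^0|<1$. Then $x^k=1$ and $|e^k|=|e^0|$ for all $k$.

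If $|a|>1$, take $x^0=1$ and $|e^0|>2|r|/(|a|-1)$. Since $|e^{k+1}|\ge|a||e^k|-2|r|$, we get $|e^k|\to\infty$.

If $t\ne0$, the sequence $x^k=(-1)^k$, $e^k=(-1)^k2r/t$ satisfies the recursion for $e^k$, and

$$x^k+se^k=(-1)^k(2-\chi)/t .$$

It is therefore a run whenever $(2-\chi)/t\le0$. When $\chi=2$, both signs are minimizers and (5) permits this choice. This covers the remaining case $|a|<1$, $\chi\ge2$. For $s=1$ the ratio equals $(1+r)/(1-r)$, so the same cycle also covers $|r|>1$. □

In particular, [14, Theorem 9] cannot be repaired by changing the sign of the penalty while keeping the ratio $\hat\alpha/\hat s>1$.

**Theorem 15.** (Coupling condition) Suppose that $(g,H,A,b)$ violates (C). Then there is an admissible $f$, for which $\Phi$ is convex with a unique minimizer, with the following property. Whenever $0<r+s<2$ and $\rho$ is sufficiently large, some bounded run satisfies $Ax^k+y^k-b\not\to0$.

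*Proof.* *Step 1: the function $f$.* Choose $\bar x$ and $p\in\ker A$ violating (C), and put $\bar y=b-A\bar x$. The map

$$\Gamma(\alpha)=G(\bar x+\alpha p,\bar y)-G(\bar x,\bar y),\qquad\alpha\in\mathbb R,$$

is Lipschitz and nonconstant. It therefore has a nonzero derivative at some point. After moving $\bar x$ along $p$ and rescaling $p$, we may assume that $\Gamma'(0)=\gamma$ with $\|\gamma\|=1$. Let $\ell\ge1$ be a Lipschitz constant of $\Gamma$. Define

$$f(\bar x+\alpha p)=\tfrac14\alpha^4-h(\bar x+\alpha p,\bar y),$$

and let $f=+\infty$ off this line. Then $\Phi(\bar x+\alpha p)=\alpha^4/4$, so $f$ is admissible and $\Phi$ is convex with a unique minimizer.

*Step 2: rescaling.* Put $\epsilon=\rho^{-1/2}$, and write $x^k=\bar x+\epsilon X_kp$ and $e^k=\epsilon^3Y_k$. Note that $d^k=0$. The functions $\Gamma_\epsilon(X)=\Gamma(\epsilon X)/\epsilon$ satisfy $\|\Gamma_\epsilon(X)\|\le\ell|X|$. As $\epsilon\to0$, they converge to $X\gamma$ uniformly on bounded sets.

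Divide the function in (12) by $\epsilon^4$, drop a constant, and apply Lemma 1. We find that $X_{k+1}$ minimizes the continuous coercive function

$$\tfrac14X^4+\langle\Gamma_\epsilon(X),Y_k\rangle+\pi_k(X),\qquad|\pi_k(X)|\le\tfrac12L\epsilon^2\|Y_k\|^2. \tag{26}$$

Comparison with $X=0$ gives

$$\tfrac14X_{k+1}^4\le\ell|X_{k+1}|\|Y_k\|+L\epsilon^2\|Y_k\|^2. \tag{27}$$

Relation (13) gives

$$\|Y_{k+1}-aY_k+\Gamma_\epsilon(X_{k+1})-\Gamma_\epsilon(X_k)\|\le L\epsilon^2(\|Y_k\|+\|Y_{k+1}\|). \tag{28}$$

For $\rho>L$, both subproblems are solvable. Consider any run with $X_0=1$, $Y_0=0$ and $\lambda^0$ given by (11).

*Step 3: boundedness.* Since $|a|<1$, we can choose $\bar Y$ so large that $\bar X=(4\ell\bar Y)^{1/3}+1$ satisfies $|a|\bar Y+2\ell\bar X<\bar Y$. Suppose that $|X_k|\le\bar X$ and $\|Y_k\|\le\bar Y$. If $L\epsilon^2\bar Y^2<\frac14$, then (27) forces $|X_{k+1}|\le\bar X$. By (28),

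$$(1-L\epsilon^2)\|Y_{k+1}\|\le(|a|+L\epsilon^2)\bar Y+2\ell\bar X .$$

So $\|Y_{k+1}\|\le\bar Y$ for small $\epsilon$. By induction, both bounds hold for all $k$.

*Step 4: the run avoids a neighbourhood of the solution.* Put $\eta_k=\langle\gamma,Y_k\rangle$ and $Z_k=X_k+\eta_k$. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $k$.

On $[-\bar X,\bar X]$, the function (26) differs from $X^4/4+\eta_kX$ by $o(1)$. The latter function has its minimizer $X_*=-\eta_k^{1/3}$ in this interval, and it exceeds its minimum by at least $(X-X_*)^4/12$. Hence $\eta_k=-X_{k+1}^3+o(1)$. By (28), $Z_{k+1}=Z_k-\tau\eta_k+o(1)$. Solving for the earlier iterate gives

$$(Z_k,\eta_k)=F(Z_{k+1},\eta_{k+1})+o(1),\qquad F(Z,\eta)=\big(Z-\tau(Z-\eta)^3,\ -(Z-\eta)^3\big).$$

The map $F$ sends the rectangle $\mathcal N=\{|Z|\le\frac14,\ |\eta|\le\frac18\}$ into its interior. Indeed, its second component has modulus at most $(3/8)^3<1/8$. Its first component is odd, and it is nondecreasing in both variables on $\mathcal N$ because $3\tau(3/8)^2<1$. Its modulus is therefore at most $\frac14-\frac\tau{512}$.

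For small $\epsilon$, it follows that $(Z_{k+1},\eta_{k+1})\in\mathcal N$ implies $(Z_k,\eta_k)\in\mathcal N$. Since $(Z_0,\eta_0)=(1,0)\notin\mathcal N$, the run never enters $\mathcal N$. If $e^k\to0$, then $Y_k\to0$, and (27) gives $X_k\to0$. This would force $(Z_k,\eta_k)\to0$, a contradiction. □

**Remark 4.1.** Fix $(g,H,A,b)$ and $(r,s)\in\mathcal D$. By Lemma 11 and Theorem 15, condition (C) holds if and only if, for each admissible $f$, all runs succeed for all large $\rho$.

We turn to the size of the penalty. For $(r,s)\in\mathcal D$, consider all problems in which $A$ has full column rank, $f$ is admissible, and (10) holds with $N=0$. Let $c^*(r,s)$ be the infimum of the numbers $c>0$ such that, on all these problems, every run with $\rho>cK$ succeeds.

**Theorem 16.** (Penalty threshold) For every $(r,s)\in\mathcal D$,

$$\Theta/3\le c^*(r,s)\le50\,\Theta .$$

*Proof.* The upper bound follows from (17) and Lemma 11. For the lower bound, we construct failing runs with $A=-I$, $b=0$ and $\rho=1$. Each such run shows that $c^*\ge1/K$. All the examples are semialgebraic with compact $\operatorname{dom}f$, so $f$ is admissible.

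*Step 1: $c^*\ge2/t$.* In one dimension, take $f=\iota_{\{0\}}$, $g(y)=-ty^2/4$ and $H=0$. Then $K=L=t/2<1$, and $x^k=0$, $e^k=(-1)^k$ satisfy (12) and (13).

*Step 2: rotating runs.* Identify $\mathbb R^2$ with $\mathbb C$. Let $f$ be the indicator of the unit circle, $g=0$ and $H(x,y)=\operatorname{Re}(\zeta x\bar y)$, where $\zeta\in\mathbb C$. Then $G=\zeta x$, $L=0$ and $K=|\zeta|$. Relations (12) and (13) become

$$x^{k+1}\in\arg\max_{|x|=1}\big\langle x,\ (1-2\operatorname{Re}\zeta)x^k+(s-\bar\zeta)e^k\big\rangle,\qquad e^{k+1}=ae^k+(r-\zeta)d^k .$$

Let $|z|=1$ and $z\ne1$. The sequence $x^k=z^k$, $e^k=z^k(r-\zeta)(z-1)/(z-a)$ is a failing run provided that

$$V(z):=1-2\operatorname{Re}\zeta+(s-\bar\zeta)(r-\zeta)\frac{z-1}{z-a}\quad\text{is a positive multiple of }z. \tag{29}$$

For $\zeta=1-\chi/2$, we obtain

$$V(-1)=\frac{2(1-\zeta)^2-\chi}t=\frac{\chi(\chi-2)}{2t}<0 .$$

So (29) holds with $z=-1$, and $c^*\ge2/(2-\chi)$. Together with Step 1, this gives $c^*\ge2/\kappa$.

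*Step 3: $c^*\ge(8\tau\kappa)^{-1/2}$.* If $\tau>\kappa/32$, this follows from $c^*\ge2/\kappa$. Assume that $\tau\le\kappa/32$, so that $\tau\le1/16$. Take $\zeta=i\mu$ with $\mu^2=8\tau\kappa$, choosing the sign of $\mu$ so that $q:=2\mu(r-s)\ge0$. Put $p=-rs$ and $\beta=t-2p+2\mu^2>0$. For $z=(1+iT)/(1-iT)$ with $T>0$,

$$V(z)=\frac{\tau-qT+i\beta T}{\tau+itT}.$$

Thus (29) holds at any positive zero of the continuous function

$$\phi(T)=\arg(\tau-qT+i\beta T)-\arctan(tT/\tau)-2\arctan T,$$

where the argument is taken in $(0,\pi)$. Since $\phi(T)<0$ for large $T$, it suffices to find $T>0$ with $\phi(T)>0$.

Suppose first that $p<\tau$. Then $\kappa>1$ and $\mu^2>8\tau>\tau+p$. As $T\downarrow0$,

$$\phi(T)=\frac{2(\mu^2-p-\tau)}\tau\,T+o(T),$$

which is positive for small $T$.

Suppose next that $p\ge\tau$. Then $p<1$, $\kappa=t-2p$, $\beta=\kappa(1+16\tau)\le2\kappa$ and $q\ge4|\mu|\sqrt p$. Choose $T=\sqrt{p\tau/(2\kappa)}$. Then $T^2\le1/64$ and $qT\ge8p\tau$. The sign of $\sin\phi(T)$ is that of

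$$\begin{aligned}J&=T^{-1}\operatorname{Im}\big[(\tau-qT+i\beta T)(\tau-itT)(1-iT)^2\big]\\&=(1-T^2)\big[(\beta-t)\tau+tqT\big]-2\big[\tau^2-\tau qT+\beta tT^2\big].\end{aligned}$$

Using $\beta-t\ge-2p$ and $\frac{31}{16}\le t\le2$, we get

$$J\ge\frac{63}{64}\cdot\frac{27}2\,p\tau-6p\tau>0 .$$

Since $T<1$, we have $-\pi<\phi(T)<\pi$. Hence $\phi(T)>0$.

Steps 2 and 3 together give $\Theta^2=\kappa^{-2}+(\tau\kappa)^{-1}\le(\frac14+8)(c^*)^2\le9(c^*)^2$. □

**Remark 4.2.** For scheme (4) with $|\hat\alpha/\hat s|<1$, we have $s=1$ and $\kappa=1-|\hat\alpha/\hat s|\le\tau$. When $A$ has full column rank, the worst-case threshold for $\hat s\hat\beta$ therefore lies between $2K/(1-|\hat\alpha/\hat s|)$ and $71K/(1-|\hat\alpha/\hat s|)$.

## 5. Conclusion

We have characterized the large-penalty convergence of the unregularized symmetric ADMM for problem (1), when the objective on the feasible set is level-bounded and KL. On problems satisfying (C), convergence of $(Ax^k,y^k,\lambda^k)$ to a feasible limit is guaranteed exactly when $0<r+s<2$ and $r+s-2rs<2$. For such factors, (C) is exactly the condition on the smooth data and the constraint under which the guarantee holds for all admissible $f$. For $A$ of full column rank, the whole sequence converges and the worst-case penalty threshold is of order $K\Theta$. Our upper and lower bounds for this threshold differ by a factor of $150$, and we have not determined its exact value.
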